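\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\nor{\mathcal{N}}
\newcommand\cip{\mathrm{ip}^{\times}}
\newcommand\dist{\mathrm{d}}
\newcommand\margin{\mathrm{M}}
\newcommand\il[1]{\langle #1 \rangle}
\newcommand\de[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{Short Proofs and Sharp Bounds for the\\
Multithreshold Entropy Linear Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multithreshold Entropy Linear Classifier of Czarnecki and Tabor chooses a
projection by comparing kernel density estimates of two classes. Its main
theoretical result has two halves. For a narrow window, minimizing the
cross-information potential nearly maximizes the margin. For a wide window,
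maximizing the Cauchy-Schwarz divergence selects the direction of the difference
of the class means.

We prove each half in a few lines and without auxiliary estimates. The first
takes one chain of inequalities. The second takes one algebraic identity and
Taylor's formula, and the shorter argument improves the rate from $\sigma^{-1}$
to the optimal $\sigma^{-2}$.

The constant printed in the original margin bound is incorrect. We give a
counterexample, obtain the optimal constant, and prove the printed inequality in
the whole range of parameters in which it is true.
\end{abstract}

\section{Introduction}

A multithreshold linear classifier labels a point $x\in\R^d$ according to the
interval of the real line which contains $v^Tx$. Once $v$ is known the problem is
one-dimensional, so the essential task is to choose $v$. Czarnecki and
Tabor~\cite{CT} do this by means of the \emph{cross-information potential} and
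the \emph{Cauchy-Schwarz divergence}
$$
\cip(f,g):=\int fg,\qquad
D_{CS}(f,g):=\log\int f^2+\log\int g^2-2\log\int fg .
$$
These are applied to Gaussian kernel density estimates of the projected classes.
For a nonempty finite $X\subset\R^d$ and a window width $\sigma>0$, the estimate is
$$
\de{v^TX}_\sigma:=\frac1{|X|}\sum_{x\in X}\nor(v^Tx,\sigma^2),
$$
where $\nor(p,\sigma^2)$ is the normal density with mean $p$ and variance
$\sigma^2$. As in the Theory Section of~\cite{CT}, both classes share one window
width, which does not depend on $v$.

\medskip
\noindent\textbf{Optimization problems.}
\emph{Given nonempty finite classes $X_+,X_-\subset\R^d$, find $v$ in the unit
sphere $S$ which minimizes the first, or maximizes the second, of the functions}
\begin{align*}
\cip_\sigma(v)&:=\cip(\de{v^TX_+}_\sigma,\de{v^TX_-}_\sigma),\\
D_{CS}^\sigma(v)&:=D_{CS}(\de{v^TX_+}_\sigma,\de{v^TX_-}_\sigma).
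\end{align*}

The second problem defines the Multithreshold Entropy Linear Classifier (MELC),
and the first is its unregularized form. Put $N:=|X_+|\cdot|X_-|$. The main result
of~\cite{CT} describes the two extremes of the window width.
\begin{itemize}
\item \emph{Large margin} \cite[Theorems 4.2 and 4.3]{CT}: a minimizer of
$\cip_\sigma$ has margin at least $\margin-\sigma\sqrt{2\log N}$, where $\margin$
is the largest attainable margin.
\item \emph{Regularization} \cite[Theorem 4.4]{CT}: as $\sigma\to\infty$, a
maximizer of $D^\sigma_{CS}$ is, up to sign, within $\mathcal O(\sigma^{-1})$ of
the normalized difference of the class means.
\end{itemize}

The first statement cannot be proved exactly as printed, because it is false. In
\cite[Proposition 4.1]{CT} the integral of a product of two kernels is evaluated
with variance $\sigma^2$ instead of $2\sigma^2$, and this affects the conclusion:
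Section~\ref{sec:sharp} gives data for which the printed bound is positive and
the margin is zero. The right loss is $2\sigma\sqrt{\log N}$.

Our treatment has the following features:
\begin{itemize}
\item both halves are read off from one formula for the objective,
\item the margin bound is proved once, for an arbitrary set of admissible
directions, and with the optimal constant,
\item the regularization theorem needs no expansion of double sums and no
tracking of error terms, and it comes with the optimal rate
$\mathcal O(\sigma^{-2})$,
\item a short supplement extends the margin bound to $D_{CS}^\sigma$ itself,
for which \cite{CT} proves none.
\end{itemize}
The two simplifications are not equal in size. For the margin we use the same
elementary fact as \cite{CT}, namely that a sum of $N$ positive terms lies between
its largest term and $N$ times that term. There we shorten and correct the
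argument, but claim no new mechanism. The substantial simplification concerns
regularization, which has the longest proof in \cite{CT}.

After a review of related work, Section~\ref{sec:dcs} derives the formula for the
objective and Section~\ref{sec:theory} proves both halves of the main result.
Section~\ref{sec:sharp}, on which these proofs do not depend, contains the
examples.

\section{Related work}

MELC was introduced in \cite{CT}. All our statement numbers and corrections refer
to that arXiv text, as we have not consulted the journal version~\cite{CTj}. Later
papers study consistency~\cite{Cz}, faster optimization~\cite{JC} and projections
of higher dimension~\cite{CJT}. The margin theorem is used in \cite{Cz} by
citation. We know of no other proof of either half, and of no earlier correction
of the constant.

Comparing a sum of exponentials with its largest term is the standard log-sum-exp
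estimate~\cite{BV}. Rosset, Zhu and Hastie~\cite{RZH} showed in general that
rapidly decaying losses lead to margin maximization. An unsupervised relative is
the convergence of minimum density hyperplanes to the maximum margin hyperplane
as the window shrinks~\cite{PHT}.

The leading term of $D_{CS}^\sigma$ for large $\sigma$ was found in
\cite[Proposition 4.2]{CT}, and we obtain it by a shorter route. Our passage from
the objective to its maximizer follows a familiar principle of perturbation
analysis: quadratic growth combined with a Lipschitz perturbation gives a linear
bound on the displacement, see Bonnans and Shapiro~\cite{BS}. These references are
given for credit only, and the proofs below use none of their results.

\section{Cauchy-Schwarz divergence}\label{sec:dcs}

In this section we write both objectives as averages over pairs of points.
Throughout the paper
$$
t:=\frac1{4\sigma^2}.
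$$
Since $(s-p)^2+(s-q)^2=2\big(s-\frac{p+q}2\big)^2+\frac12(p-q)^2$, integration
over $s$ gives
\begin{equation}\label{eq:gauss}
\int\nor(p,\sigma^2)\,\nor(q,\sigma^2)=\frac{e^{-t(p-q)^2}}{2\sigma\sqrt\pi}.
\end{equation}
Let $x,x'$ be uniformly distributed on $X_+$ and $y,y'$ on $X_-$, all four
independent. Put
$$
K_{+-}(v):=\E e^{-t\il{v,x-y}^2},\quad
K_{++}(v):=\E e^{-t\il{v,x-x'}^2},\quad
K_{--}(v):=\E e^{-t\il{v,y-y'}^2}.
$$
Averaging \eqref{eq:gauss} over pairs we get
\begin{equation}\label{eq:obj}
\cip_\sigma(v)=\frac{K_{+-}(v)}{2\sigma\sqrt\pi},\qquad
D_{CS}^\sigma(v)=\log\frac{K_{++}(v)K_{--}(v)}{K_{+-}(v)^2}.
\end{equation}

\section{Theory: the two limiting cases}\label{sec:theory}

\subsection{Margins maximization}

The \emph{margin} of a direction $v\in S$, and the largest margin over a nonempty
set $T\subset S$ of admissible directions, are
$$
\dist(v):=\min\{|\il{v,x_+-x_-}|:x_\pm\in X_\pm\},\qquad
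\margin_T:=\sup_{v\in T}\dist(v).
$$
The choice $T=S$ gives the multithreshold margin of \cite[Theorem 4.3]{CT}. For
linearly separable classes, the choice
$$
T=S_{LS}:=\{v\in S:\min v^TX_+\geq\max v^TX_-\}
$$
gives the SVM margin of \cite[Theorem 4.2]{CT}.

\begin{theorem}\label{th:margin}
Let $\sigma>0$ and let $\bar v$ minimize $\cip_\sigma$ over $T$. Then
\begin{equation}\label{eq:margin}
\dist(\bar v)^2\geq\margin_T^2-4\sigma^2\log N,
\end{equation}
and in particular $\dist(\bar v)\geq\margin_T-2\sigma\sqrt{\log N}$.
\end{theorem}

\begin{proof}
The function $K_{+-}(v)$ is the average of $N$ positive terms, the largest of
which is $e^{-t\dist(v)^2}$. Hence for every $v\in T$
$$
\tfrac1N e^{-t\dist(\bar v)^2}\leq K_{+-}(\bar v)\leq K_{+-}(v)
\leq e^{-t\dist(v)^2}.
$$
Taking logarithms and the supremum over $v$ gives \eqref{eq:margin}. The last
claim follows from $\sqrt{\alpha+\beta}\leq\sqrt\alpha+\sqrt\beta$.
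\end{proof}

Only the inequality $\cip_\sigma(\bar v)\leq\cip_\sigma(v)$ was used. Therefore,
if $\dist(v)>2\sigma\sqrt{\log N}$, the margin stays positive along every
continuous descent path in $S$ starting at $v$, and no two points of opposite
classes change their order. This is \cite[Theorem 4.1]{CT} with the same
correction of the constant.

Let us compare Theorem~\ref{th:margin} with the printed statement. The formulas of
\cite[Proposition 4.1]{CT} are those for kernels of variance $\sigma^2/2$. For
such kernels our theorem, with $\sigma/\sqrt2$ in place of $\sigma$, gives exactly
the printed bound. For kernels of variance $\sigma^2$ we have the following.

\begin{corollary}\label{co:printed}
Put $a:=\sigma\sqrt{2\log N}$. In the setting of Theorem~\ref{th:margin}, the
printed bound $\dist(\bar v)\geq\margin_T-a$ holds unless
$a<\margin_T<\frac32a$. In particular, for every dataset it holds for all
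sufficiently small $\sigma$.
\end{corollary}

\begin{proof}
For $\margin_T\leq a$ there is nothing to prove. For $\margin_T\geq\frac32a$,
\eqref{eq:margin} gives
$\dist(\bar v)^2\geq\margin_T^2-2a^2\geq(\margin_T-a)^2$.
\end{proof}

We show in Section~\ref{sec:sharp} that the printed bound can fail for every ratio
$\margin_T/a$ in the excluded interval.

\subsection{Regularization}

A wide window corresponds to $t$ near $0$. In this variable the divergence is
smooth across $t=0$, so the limit is described by a single derivative.

\begin{theorem}\label{th:reg}
Assume that the difference $m:=\E(x-y)$ of the class means is nonzero, and put
$v_\infty:=m/\|m\|$. Let $v_\sigma$ be any maximizer of $D_{CS}^\sigma$ over $S$.
Then
$$
\min(\|v_\sigma-v_\infty\|,\|v_\sigma+v_\infty\|)=\mathcal O(\sigma^{-2})
\quad\text{as }\sigma\to\infty .
$$
\end{theorem}

\begin{proof}
By \eqref{eq:obj} and independence,
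$D_{CS}^\sigma(v)=\log\E e^{-tU}-\log\E e^{-tW}$, where
$$
U=\il{v,x-x'}^2+\il{v,y-y'}^2,\qquad W=\il{v,x-y'}^2+\il{v,x'-y}^2 .
$$
The expectations are finite sums of exponentials, so this expression is a smooth
function of $(t,v)\in\R\times\R^d$. At $t=0$ it vanishes, and its derivative in
$t$ is
$$
\E(W-U)=2\,\E\big[\il{v,x-y}\il{v,x'-y'}\big]=2\il{v,m}^2 .
$$
Taylor's formula with integral remainder now gives
\begin{equation}\label{eq:taylor}
D_{CS}^\sigma(v)=2t\il{v,m}^2+t^2r(t,v)
\end{equation}
with $r$ smooth. By compactness, $r(t,\cdot)$ is Lipschitz on the closed unit ball
with one constant $L$ for all $t\in[0,1]$.

Let $0<t\leq1$, and choose $u=\pm v_\infty$ so that
$c:=\il{v_\sigma,u}\in[0,1]$. Then $\|v_\sigma-u\|^2=2(1-c)\leq2(1-c^2)$. Inserting
\eqref{eq:taylor} into $D_{CS}^\sigma(v_\sigma)\geq D_{CS}^\sigma(u)$ we obtain
$$
\|m\|^2\|v_\sigma-u\|^2\leq2\|m\|^2(1-c^2)
\leq t\big(r(t,v_\sigma)-r(t,u)\big)\leq tL\|v_\sigma-u\| .
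$$
Thus $\|v_\sigma-u\|\leq L/(4\sigma^2\|m\|^2)$.
\end{proof}

This contains \cite[Theorem 4.4]{CT}. The original argument bounds the size of
the remainder and then has to take a square root. Bounding the change of the
remainder between $u$ and $v_\sigma$ removes that step, which is why the shorter
proof gives the better rate.

\subsection{Margin of the regularized classifier}

The main result is now proved. We add that the entropy terms cost almost nothing
in the margin bound, so the large margin property belongs to the full divergence
as well.

\begin{theorem}
Let $\sigma>0$ and let $\bar v$ maximize $D_{CS}^\sigma$ over $T$. Then
$$
\dist(\bar v)^2\geq\margin_T^2-4\sigma^2\log(2N).
$$
\end{theorem}

\begin{proof}
Fix $v\in S$ and put $\delta=\dist(v)$. If $|z|\geq\delta$, then
$z^2\geq\delta^2+(|z|-\delta)^2$, so
$$
e^{-tz^2}\leq e^{-t\delta^2}\big(e^{-t(z-\delta)^2}+e^{-t(z+\delta)^2}\big).
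$$
Let $f=\de{v^TX_+}_\sigma$ and $g=\de{v^TX_-}_\sigma$. We average over
$z=\il{v,x-y}$, and use \eqref{eq:gauss} and the Cauchy-Schwarz inequality:
$$
\int fg\leq e^{-t\delta^2}\int f(s)\big(g(s-\delta)+g(s+\delta)\big)\,ds
\leq2e^{-t\delta^2}\|f\|_2\|g\|_2 .
$$
Hence $D_{CS}^\sigma(v)\geq2t\dist(v)^2-2\log2$. On the other hand
$K_{++},K_{--}\leq1$ and $K_{+-}(\bar v)\geq e^{-t\dist(\bar v)^2}/N$, so
$D_{CS}^\sigma(\bar v)\leq2t\dist(\bar v)^2+2\log N$. It remains to use
$D_{CS}^\sigma(v)\leq D_{CS}^\sigma(\bar v)$ and take the supremum over $v\in T$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The constant in the margin bound}

We construct data in which many moderately distant pairs outweigh one close pair.
We fix $\sigma=1/2$, that is $t=1$. Other widths follow by rescaling the data.

\begin{proposition}\label{pr:ex}
For every $\mu>0$ and every integer $N\geq2$ there are linearly separable classes
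in $\R^2$ with $|X_+|\cdot|X_-|=N$ and the following property. For both $T=S$ and
$T=S_{LS}$ we have $\margin_T=\mu$, and every minimizer $\bar v$ of $\cip_{1/2}$
over $T$ satisfies
$$
\dist(\bar v)^2\leq\max\Big\{0,\ \mu^2+2+\log\frac{\mu^2}{N-1}\Big\}.
$$
\end{proposition}

\begin{proof}
Put $A=\mu^2+1$, choose distinct $A=A_1<\dots<A_{N-1}<A+1$, and let
$$
X_-=\{(0,0)\},\qquad
X_+=\{(\sqrt{A_i},0):1\leq i<N\}\cup\{(0,\mu\sqrt A)\}.
$$
For $v=(v_1,v_2)\in S$ write $s=v_2^2$. The set $S_{LS}$ is the arc
$v_1,v_2\geq0$, so for either $T$ the value $s$ ranges over $[0,1]$. We have
$\dist(v)^2=A\min\{1-s,\mu^2s\}$. Its maximum is $\mu^2$, attained at $s=1/A$.
Moreover
$$
NK_{+-}(v)=F(s):=\sum_{i=1}^{N-1}e^{-A_i(1-s)}+e^{-\mu^2As}.
$$
Let $s$ minimize $F$ on $[0,1]$. If $s=0$, then $\dist(\bar v)=0$. If $s>0$, then
$F'(s)\leq0$, that is
$$
\mu^2Ae^{-\mu^2As}\geq\sum_{i=1}^{N-1}A_ie^{-A_i(1-s)}\geq(N-1)Ae^{-A-1}.
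$$
Therefore $\dist(\bar v)^2\leq\mu^2As\leq A+1+\log\frac{\mu^2}{N-1}$.
\end{proof}

For a concrete counterexample take $\mu=2$ and $N=2000$. Since $4e^6<1999$, every
minimizer has margin $0$. The bound printed in \cite[Theorems 4.2 and 4.3]{CT}
promises a margin of at least $2-\sqrt{\frac12\log2000}>0.05$.

More generally, fix $\rho>1$ and take $\mu=\rho a$, where
$a=\sqrt{\frac12\log N}$ as in Corollary~\ref{co:printed}.
Proposition~\ref{pr:ex} gives
$$
\dist(\bar v)^2/a^2\leq\max\{0,\rho^2-2\}+o(1)\quad\text{as }N\to\infty .
$$
This has two consequences.
\begin{itemize}
\item If $1<\rho<\frac32$, then $\max\{0,\rho^2-2\}<(\rho-1)^2$, so the printed
bound fails for large $N$. Thus Corollary~\ref{co:printed} covers exactly those
ratios $\margin_T/a$ for which that bound is always valid.
\item If $\rho=\sqrt2$, then $\margin_T=2\sigma\sqrt{\log N}$ and
$\dist(\bar v)=o(\margin_T)$. Thus neither of the constants $4$ and $2$ in
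Theorem~\ref{th:margin} can be lowered.
\end{itemize}

\subsection{The rate of regularization}

Let $X_-=\{(0,0)\}$ and $X_+=\{(3,1),(-1,-1)\}$, so that $v_\infty=(1,0)$. For
$v=(\cos\theta,\sin\theta)$ the positive class projects to $p\pm q$, where
$p=\cos\theta$ and $q=2\cos\theta+\sin\theta$. Formula \eqref{eq:obj} becomes
$$
D_{CS}^\sigma(v)=2tp^2+\log\cosh(2tq^2)-2\log\cosh(2tpq).
$$
Hence in \eqref{eq:taylor} we have $r(0,v)=2q^4-4p^2q^2$, whose derivative in
$\theta$ at $\theta=0$ is $48$. By Theorem~\ref{th:reg}, after a change of sign of
$v_\sigma$ if necessary, its angle $\theta_\sigma$ tends to $0$. Differentiating
\eqref{eq:taylor} at the maximum gives $2\sin2\theta_\sigma=(48+o(1))t$, that is
$$
\theta_\sigma=(3+o(1))\,\sigma^{-2}.
$$
So the exponent in Theorem~\ref{th:reg} is optimal.

\section{Conclusions}

Both limiting properties of MELC follow directly from writing its objective
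through averages of $e^{-t\il{v,z}^2}$ over differences $z$ of data points. For
large $t$ the largest term decides, which gives the margin bound. For small $t$
the first derivative decides, which gives the difference of the means. The
qualitative conclusions of Czarnecki and Tabor stand, with the optimal margin loss
$2\sigma\sqrt{\log N}$ and the optimal rate $\sigma^{-2}$. Like the original
theorems, ours concern a common window width and do not cover widths chosen
separately for each projection by Silverman's rule.

\begin{thebibliography}{9}

\bibitem{CT}
W.~M. Czarnecki and J.~Tabor, ``Multithreshold Entropy Linear Classifier,''
arXiv:1408.1054, 2014.

\bibitem{CTj}
W.~M. Czarnecki and J.~Tabor, ``Multithreshold Entropy Linear Classifier: Theory
and applications,'' \emph{Expert Systems with Applications}, vol.~42, 2015.

\bibitem{Cz}
W.~M. Czarnecki, ``On the consistency of Multithreshold Entropy Linear
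Classifier,'' \emph{Schedae Informaticae}, vol.~24, pp. 123--132, 2015.

\bibitem{JC}
R.~Jozefowicz and W.~M. Czarnecki, ``Fast optimization of Multithreshold Entropy
Linear Classifier,'' arXiv:1504.04739, 2015.

\bibitem{CJT}
W.~M. Czarnecki, R.~Jozefowicz, and J.~Tabor, ``Maximum Entropy Linear Manifold
for learning discriminative low-dimensional representation,'' arXiv:1504.02622,
2015.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University
Press, 2004.

\bibitem{RZH}
S.~Rosset, J.~Zhu, and T.~Hastie, ``Margin maximizing loss functions,'' in
\emph{Advances in Neural Information Processing Systems 16}, 2003,
pp. 1237--1244.

\bibitem{PHT}
N.~G. Pavlidis, D.~P. Hofmeyr, and S.~K. Tasoulis, ``Minimum density
hyperplanes,'' arXiv:1507.04201, 2015.

\bibitem{BS}
J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization
Problems}. Springer, 2000.

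\end{thebibliography}
\end{document}
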